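# Exact Asymptotic Risk for Monotone Matrix Estimation with Unknown Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In monotone matrix estimation, each row of an $m\times n$ matrix is an increasing bi-Lipschitz function of hidden column features. Each entry is observed with probability $p$, under additive noise of unknown distribution. Shah and Song obtained a mean squared error that decays logarithmically in $np$. Later work on permuted isotonic matrices gives $(np)^{-2/3}+(mp)^{-1}$ up to polylogarithmic factors. We remove these factors, and we determine the leading constant whenever one of the two terms dominates. When $mp\ll(np)^{2/3}$, our algorithm matches on every instance the Bayes oracle that knows all row functions and the noise density. For a fixed latent function its risk is $(1+o(1))/(Imp)$, where $I$ is the Fisher information of the noise. When $mp\gg(np)^{2/3}$, it matches the minimax oracle that knows the column features and the noise density. The algorithm runs in polynomial time.

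**Keywords:** Matrix estimation, Deconvolution, Latent variable model, Empirical Bayes, Exact minimax risk

## 1. Introduction

Deconvolution asks for the distribution of a signal that is seen only after noise has been added. For supersmooth noise the optimal rates are logarithmic (Fan, 1991). An unknown noise distribution can be handled if measurements are repeated (Delaigle et al., 2008).

Shah and Song (2018) connected this problem to matrix estimation. In their model $A_{ij}=g_i(\theta_j)$, where the column features $\theta_j$ are hidden and uniform, and each $g_i$ is increasing and bi-Lipschitz. Thus $g_i$ is the quantile function of the signal in row $i$. They deconvolve each row and evaluate the result at estimated column features. For unknown supersmooth noise of order $\beta$, their main theorem gives mean squared error (MSE) $O((\log np)^{-2/\beta})$ when $(\log np)^{2/\beta}\ll mp\ll n$.

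The best guarantee we know for this model follows from work on the larger class of permuted isotonic matrices. Pilliat et al. (2024), building on Flammarion et al. (2019), attain $(np)^{-2/3}+(mp)^{-1}$ in polynomial time, up to a power of $\log(mn)$. The first term is the cost of learning the rows, and the second is the cost of locating the columns. That bound does not give the exact order of the risk, or its dependence on the noise distribution.

We show that when either cost dominates, the other one and the unknown noise are asymptotically free. The main difficulty arises when $mp\ll(np)^{2/3}$. No column can then be located more accurately than $(mp)^{-1/2}$, yet imitating the oracle calls for row functions with error of *smaller* order. We obtain this accuracy by deconvolving the error in the column locations.

### 1.1. Our Contributions

The main result is Theorem 3, which gives the risk up to a factor $1+o(1)$ for every noise distribution allowed by Shah and Song. Its principal tool is a deconvolution kernel built from a product over the entries of a column. This kernel needs no estimate of the noise distribution. Table 1 summarizes the results. In it, $l$ and $L$ bound the slopes of the rows, and $\chi,\kappa$ are defined in Section 2.4.

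**Table 1:** MSE under unknown noise. Factors $1+o(1)$ are omitted in the last three lines.

| Setting | Algorithmic upper bound | Lower bound |
|---|---|---|
| Shah and Song (2018) | $O((\log np)^{-2/\beta})$ | see Section 3.2 |
| Pilliat et al. (2024), isotonic class | $[(np)^{-2/3}+(mp)^{-1}]\log^{O(1)}(mn)$ | same, without logarithms |
| Theorem 1, all aspect ratios | $O((np)^{-2/3}+(mp)^{-1})$ | same order |
| Theorem 3, $mp\ll(np)^{2/3}$, fixed latent function | $1/(Imp)$ | same constant |
| Theorem 3, $mp\ll(np)^{2/3}$, worst case | $\chi(L/l)/(Imp)$ | same constant |
| Theorem 3, $mp\gg(np)^{2/3}$, worst case | $\kappa\,\big(\frac{L-l}{2Inp}\big)^{2/3}$ | same constant |

### 1.2. Organization

Section 2 defines the model and Section 3 states the results. Section 4 describes the algorithm, and Section 5 analyzes its steps. Appendix A reviews related work. Appendix B proves the lower bounds, Appendix C evaluates the oracle risk, and Appendix D contains auxiliary facts.

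## 2. Setup

### 2.1. Problem Statement

Let $\theta_1,\dots,\theta_n$ be uniform on $[0,1]$, let $M_{ij}$ be Bernoulli$(p)$, and let $N_{ij}$ be identically distributed with mean zero. All these variables are independent. We observe $M$, together with

$$Z_{ij}=A_{ij}+N_{ij},\qquad A_{ij}=g_i(\theta_j),$$

for the entries with $M_{ij}=1$. We write $\mathbf g=(g_1,\dots,g_m)$.

Shah and Song take $g_i=g(x_i,\cdot)$ for a measurable $g$ and i.i.d. row features $x_i$. We speak of a *fixed latent function* if this $g$ does not vary with $m,n,p$, and we then also average over the $x_i$. In all other statements $\mathbf g$ is deterministic.

### 2.2. Performance Metric

For an estimator $\varphi$ with output $\hat A$, let

$$MSE(\varphi)=\frac1{mn}\sum_{i,j}\mathbb E(\hat A_{ij}-A_{ij})^2 .$$

For a noise density $f$ and the class $\mathcal G$ below, we use two benchmarks:

$$R(f)=\inf_\varphi\sup_{\mathbf g\in\mathcal G^m}MSE(\varphi),\qquad B(\mathbf g,f)=\frac1m\sum_i\mathbb E\operatorname{Var}\big(g_i(\theta_1)\mid\text{column }1\big).$$

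Estimators in the infimum may know $f$. Since the columns are independent, $B(\mathbf g,f)$ is the smallest MSE of an estimator that knows both $\mathbf g$ and $f$.

**Problem 1.** *Can an efficient algorithm that does not know the noise distribution attain these benchmarks up to a factor $1+o(1)$?*

### 2.3. Operating Model Assumptions

Fix $0<l<L\le D$. The class $\mathcal G$ consists of all functions $[0,1]\to[-D,D]$ whose difference quotients lie in $[l,L]$.

The noise has variance at most $\sigma^2$. It is *sub-Gaussian* if $\mathbb Ee^{tN}\le e^{\sigma^2t^2/2}$ for all $t$. It is *regular* if it is sub-Gaussian and symmetric, and has a density $f$ with a bounded continuous third derivative. Regular noise has finite Fisher information $I=\int f'^2/f$ (Lemma 11).

The noise of Shah and Song is symmetric, sub-Gaussian and supersmooth. It is therefore regular, by Fourier inversion. Our algorithms are given $p,l,L,D,\sigma$, and no other information about the noise.

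### 2.4. Two Gaussian Constants

Let $\xi$ be a standard Gaussian vector. For a curve $\gamma:[0,S]\to\mathbb R^d$ and $\theta$ uniform on $[0,S]$, put

$$\operatorname{mmse}(\gamma)=\mathbb E\big\|\gamma(\theta)-\mathbb E[\gamma(\theta)\mid\gamma(\theta)+\xi]\big\|^2 .$$

Let $\chi(r)$ be the supremum of $\operatorname{mmse}(\gamma)$ over all $d$, all $S$, and all curves whose coordinates have difference quotients in $[1,r]$. Long line segments show that $\chi(r)\ge1$. Estimating $\theta$ from the average coordinate shows that $\chi(r)\le r^2$.

For an integer $T\ge2$, define the finite set

$$\mathcal V_T=\{v\in(T^{-4}\mathbb Z)^{T^2}:\ |v_c|\le2T,\ |v_{c+1}-v_c|\le1/T\text{ for all }c\}.$$

Let $\kappa_T$ be the minimax risk for estimating $v\in\mathcal V_T$ from $v+\sqrt T\xi$ under the loss $T^{-2}\|\hat v-v\|^2$. This discretizes the estimation of a 1-Lipschitz function on $[0,T]$ in unit white noise. Averaging $T$ consecutive coordinates gives $\kappa_T\le2$. Put $\kappa=\limsup_T\kappa_T$. The results below imply $\kappa>0$.

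## 3. Main Results

Throughout, we write

$$k=mp,\quad s=np,\quad \tau=k^{-1/2},\quad \varepsilon^2=s^{-2/3}+k^{-1},\quad a=\tfrac{L+l}2,\quad b=\tfrac{L-l}2,$$

and we assume $k,s\ge1$. Constants $c,C>0$ depend only on $l,L,D,\sigma$, and also on $f$ in statements about regular noise.

### 3.1. Algorithmic Upper Bounds on MSE

The first two theorems are the ingredients of the third.

**Theorem 1 (All aspect ratios).** *For any noise of variance at most $\sigma^2$, an estimator $\tilde\varphi$ computable in time $O(mn+n\log n)$ satisfies*

$$\sup_{\mathbf g}MSE(\tilde\varphi)\le C\big[(np)^{-2/3}+(mp)^{-1}\big].$$

**Theorem 2 (Robust deconvolution).** *For sub-Gaussian noise, there are step functions $\hat g_i$, computable in polynomial time, such that for every $\mathbf g$ and $i$,*

$$\mathbb E\|\hat g_i-g_i\|_{L^2[0,1]}^2\le C\rho,\qquad \rho=s^{-2/3}+\frac1{k\Lambda},\qquad\Lambda=\min\{k,\log(e+sk^{-3/2})\}.$$

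In particular, $\rho=o(1/k)$ whenever $k\to\infty$ and $k/s^{2/3}\to0$.

**Theorem 3 (Main theorem; exact risk).** *There is a polynomial time estimator $\hat\varphi$ with the following properties, for every regular noise density $f$, as $mp,np\to\infty$.*

*(a) If $mp/(np)^{2/3}\to0$, then $MSE(\hat\varphi)=(1+o(1))B(\mathbf g,f)$ uniformly over $\mathbf g\in\mathcal G^m$. Moreover,*

$$\sup_{\mathbf g}MSE(\hat\varphi)\sim R(f)\sim\frac{\chi(L/l)}{I\,mp},$$

*and $MSE(\hat\varphi)\sim1/(I\,mp)$ for every fixed latent function.*

*(b) If $mp/(np)^{2/3}\to\infty$, then*

$$\sup_{\mathbf g}MSE(\hat\varphi)\sim R(f)\sim\kappa\Big(\frac{L-l}{2I\,np}\Big)^{2/3}.$$

Part (b) covers square matrices with $np\to\infty$, however slowly.

### 3.2. Information-theoretic Lower Bounds on MSE

**Theorem 4.** *Let the noise be regular.*

*(a) For every $\mathbf g$ and every estimator, $MSE\ge B(\mathbf g,f)\ge c/k$.*

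*(b) $R(f)\ge cs^{-2/3}$.*

*(c) As $s\to\infty$, $R(f)\ge(\kappa-o(1))(b/(Is))^{2/3}$.*

*Parts (b) and (c) hold even if the column features are revealed.*

Shah and Song state a lower bound of order $(1-p)(\log np)^{-3/\beta}$. For large $m$ this conflicts with Theorem 1, and also with Pilliat et al. (2024). Their argument reduces to one row by revealing the column features. It then applies Fan's deconvolution bound, which requires those features to be hidden. We use none of their results.

## 4. Algorithm

### 4.1. Generic Recipe

1. Form a pilot estimate by grouping columns with similar averages.
2. Estimate the row functions by deconvolution around the pilot.
3. Estimate the noise density from the pilot's residuals.
4. Imitate the Bayes oracle if $k\le s^{2/3}$, and the minimax oracle otherwise.

### 4.2. Details

Write $[x]_D$ for the projection of $x$ onto $[-D,D]$. All estimates of entries and row functions take values in this interval, so we may assume that $k$ and $s$ exceed a large constant. Halves of sets are taken up to rounding. Deleting one row or column before a step affects only constants.

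#### 4.2.1. Step 1: the pilot

Take a set $\mathcal R$ of at least $m/4$ rows. Take a set $\mathcal C$ of half the columns, divided into halves $\mathcal C'$ and $\mathcal C''$. With independent uniform variables $V_j\in[0,1]$, set

$$W_j=\Big[\frac1{p|\mathcal R|}\sum_{r\in\mathcal R}M_{rj}Z_{rj}\Big]_D+\tau V_j .\tag{1}$$

Let $\hat F$ be the empirical distribution function of $(W_j)_{j\in\mathcal C'}$, and let $Q=\lceil1/\varepsilon\rceil$. Assign column $j$ to the bin $\nu(j)=\max\{1,\lceil Q\hat F(W_j)\rceil\}$.

For $i\notin\mathcal R$, let $\hat\mu_{i\nu}$ be the average of the observed $Z_{ij}$ with $j\in\mathcal C''$ and $\nu(j)=\nu$, projected onto $[-D,D]$. An empty average is zero. Define

$$\tilde A_{ij}=\hat\mu_{i\nu(j)}\qquad(i\notin\mathcal R,\ j\notin\mathcal C).$$

Halving the rows and the columns, and running this four times, covers every entry. The result is $\tilde\varphi$.

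#### 4.2.2. Step 2: the row functions

Fix a row $i$ and divide the other rows into halves $\mathcal R$ and $\mathcal S$. Run Step 1 with this $\mathcal R$. For $j\notin\mathcal C$, with $\mathbf i=\sqrt{-1}$, put

$$\Phi_j(t)=\prod_{r\in\mathcal S}e^{\mathbf it\tilde A_{rj}/|\mathcal S|}\Big(1+\frac{\mathbf it\,M_{rj}(Z_{rj}-\tilde A_{rj})}{p|\mathcal S|}\Big).\tag{2}$$

Each factor is affine in its observation. The noise in the rows $\mathcal S$ therefore drops out of the conditional mean.

Let $K$ be the probability density proportional to $(\sin(x/6)/x)^6$. Its Fourier transform $\phi_K$ is a $C^4$ spline supported on $[-1,1]$. Let $h=(\rho/c_0)^{1/2}\le1$, with $c_0$ a small constant, and define

$$K_j(x)=\frac1{2\pi}\int e^{-\mathbf itx}\phi_K(ht)\Phi_j(t)\,dt .$$

This integral is real and has a closed form. Let $\hat u(x)$ and $\hat v(x)$ be the averages over $j\notin\mathcal C$ of $K_j(x)$ and of $p^{-1}M_{ij}Z_{ij}K_j(x)$.

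On the grid $h\mathbb Z\cap[-D-h,D+h]$, keep the points with

$$\hat u(x)\ge c_1:=\frac1{3L}\int_0^{l/2}K.$$

Partition $[0,1]$ into consecutive intervals, one for each kept point in increasing order, with lengths proportional to $\hat u(x)$. On the interval of $x$, set $\hat g_i=[\hat v(x)/\hat u(x)]_D$. If no point is kept, set $\hat g_i=0$.

#### 4.2.3. Step 3: the noise density

Run Step 1 with half the rows as $\mathcal R$. Collect the values $\pm(Z_{ij}-\tilde A_{ij})$ over observed entries with $i\notin\mathcal R$ and $j\notin\mathcal C$. Let $\hat f$ be their histogram with bin width $\varepsilon^{1.1}$. If there are no such entries, use any fixed histogram.

#### 4.2.4. Step 4 when $k\le s^{2/3}$

To estimate column $j$, compute $\hat g_1,\dots,\hat g_m$ and $\hat f$ with that column deleted. Put $\omega_1=k\rho+k^{-1/20}$. Let $\Pi_{ij}$ be the projection onto the interval with center $\tilde A_{ij}$ and radius $\tau\omega_1^{-1/8}$, where $\tilde A$ is the output of $\tilde\varphi$. Return

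$$\hat A_{ij}=\int_0^1\Pi_{ij}(\hat g_i(\theta))\,\hat\pi_j(\theta)\,d\theta,\qquad \hat\pi_j(\theta)\propto\prod_{r:M_{rj}=1}\hat f(Z_{rj}-\hat g_r(\theta)).$$

If the product has integral zero, take $\hat\pi_j$ uniform. The integrands are step functions with polynomially many steps.

#### 4.2.5. Step 4 when $k>s^{2/3}$

*A Gaussian rule.* The problem defining $\kappa_T$ has a least favorable prior, whose posterior mean is minimax. The risk of a posterior mean is continuous in the prior. A search through rational priors therefore finds a posterior mean $\delta_T$ whose maximum risk exceeds its Bayes risk by less than $1/T$. That maximum risk is at most $\kappa_T+1/T$.

Put $\omega_2=s^{2/3}/k+s^{-1/3}$. Use the largest $T\le\log(1/\omega_2)$ for which this search ends within $n$ operations. In the regime of Theorem 3(b), $T\to\infty$.

*A score.* To estimate row $i$, compute $\hat f$ with that row deleted. Fix an enumeration of the odd, compactly supported $C^2$ splines with rational knots and coefficients. Consider those among the first $T$ for which $|\psi|,|\psi'|,|\psi''|\le T$, and choose $\psi$ maximizing $\int(2\psi'-\psi^2)\hat f$. Set

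$$\hat\alpha=\int\psi'\hat f,\quad\hat\beta=\int\psi^2\hat f,\quad h_0=\Big(\frac{\hat\beta}{\hat\alpha^2b^2s}\Big)^{1/3},\quad q=\lfloor nh_0/T\rfloor,\quad h=qT/n .$$

*Blocks.* Compute (1) using all rows except $i$, and let $t_j=\operatorname{rank}(W_j)/n$. In rank order, cover the columns by consecutive blocks, each made of $T^2$ cells of $q$ columns. The last block is aligned with the right end and may overlap its predecessor.

The *anchor* of a block consists of the $qT$ columns immediately to its left, or to its right for the first block. Let $t_0$ be the boundary between block and anchor, and let $z_0=(pqT)^{-1}\sum_{j\in\text{anchor}}M_{ij}Z_{ij}$. For each cell $c$, set

$$Y_c=\frac1{bh\hat\alpha pq}\sum_{j\in\text{cell }c}M_{ij}\,\psi\big(Z_{ij}-z_0-a(t_j-t_0)\big).$$

For $j$ in cell $c$, return

$$\hat A_{ij}=\big[z_0+a(t_j-t_0)+bh\,\delta_T(Y)_c\big]_D.$$

On the overlap, use the last block. If any of these objects is undefined, return the pilot.

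## 5. Proof of Theorem 3

We write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Recall that $\mathrm{TV}\le H$ and that $H^2$ is subadditive over products.

### 5.1. Step 1 Works

Let $\bar g_{\mathcal R}$ be the average of the $g_r$ over $r\in\mathcal R$. Let $e_j=W_j-\bar g_{\mathcal R}(\theta_j)$, and let $F$ be the continuous distribution function of $W_j$.

**Lemma 5.** *We have $\mathbb E[e_j^2\mid\theta_j]\le C\tau^2$ and $|F(W_j)-\theta_j|\le C(\tau+|e_j|)$. For sub-Gaussian noise, also $\mathbb E[\exp(ce_j^2/\tau^2)\mid\theta_j]\le2$.*

**Proof.** Given $\theta_j$, the average in (1) has mean $\bar g_{\mathcal R}(\theta_j)$ and variance at most $C/k$. Projection reduces its error. For sub-Gaussian noise, Bernstein's inequality bounds its tail at $x$ by $2e^{-ck\min(x^2,x)}$. The projected error is at most $2D$, so the exponential moment follows.

Let $F_0$ be the distribution function of $\bar g_{\mathcal R}(\theta_j)$. It is $1/l$-Lipschitz, and $F_0(\bar g_{\mathcal R}(\theta))=\theta$. By Chebyshev's inequality,

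$$|F(x)-F_0(x)|\le\int_0^1\min\Big\{1,\frac{C\tau^2}{(\bar g_{\mathcal R}(\theta)-x)^2}\Big\}d\theta\le C\tau .$$

Taking $x=W_j$ proves the remaining claim. ∎

**Lemma 6.** *For $i\notin\mathcal R$ and $j\notin\mathcal C$, we have $\mathbb E(\tilde A_{ij}-A_{ij})^2\le C\varepsilon^2$.*

*For sub-Gaussian noise, also $\mathbb E(\tilde A_{ij}-A_{ij})^4\le C\varepsilon^4$. In this case there are an event $\Omega$ and variables $\Xi_i$, determined by the columns $\mathcal C$, such that*

$$\mathbb P(\Omega^c)\le C\varepsilon^4,\qquad \mathbb E[\Xi_i^4\mathbf 1_\Omega]\le C/s,\qquad |\tilde A_{ij}-A_{ij}|\le C(\varepsilon+|e_j|)+\Xi_i\ \text{ on }\Omega .$$

**Proof.** Let $\Omega=\{\|\hat F-F\|_\infty<1/(4Q)\}$. Since $n\ge s\ge\varepsilon^{-3}$, the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality gives $\mathbb P(\Omega^c)\le2e^{-c/\varepsilon}\le C\varepsilon^4$.

Condition on the columns $\mathcal C'$, and suppose $\Omega$ holds. For any other column, $U_j=F(W_j)$ is uniform. Bin $\nu$ corresponds to an interval $\mathcal J_\nu$ of values of $U_j$, with length between $1/(2Q)$ and $3/(2Q)$. Put

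$$\mu_{i\nu}=\mathbb E[g_i(\theta_j)\mid U_j\in\mathcal J_\nu],\qquad d_\nu=\mathbb E[|U_j-\theta_j|\mid U_j\in\mathcal J_\nu].$$

The Lipschitz condition gives

$$|\tilde A_{ij}-A_{ij}|\le|\hat\mu_{i\nu(j)}-\mu_{i\nu(j)}|+L\big(|U_j-\theta_j|+2\varepsilon+d_{\nu(j)}\big).\tag{3}$$

The number of terms in $\hat\mu_{i\nu}$ is binomial with mean at least $cs\varepsilon$. Given this number, the terms are i.i.d. with mean $\mu_{i\nu}$ and bounded variance. Hence

$$\mathbb E(\hat\mu_{i\nu}-\mu_{i\nu})^2\le C/(s\varepsilon)\le C\varepsilon^2.$$

Jensen's inequality and Lemma 5 give $\mathbb Ed_{\nu(j)}^2\le\mathbb E(U_j-\theta_j)^2\le C\tau^2$. This proves the first claim.

For sub-Gaussian noise, the same argument gives $\mathbb E(\hat\mu_{i\nu}-\mu_{i\nu})^4\le C/(s\varepsilon)^2$. Thus $\Xi_i=\max_\nu|\hat\mu_{i\nu}-\mu_{i\nu}|$ has fourth moment at most $CQ/(s\varepsilon)^2\le C/s$. By Lemma 5 and Cauchy–Schwarz,

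$$\mathbb E\big[|U_j-\theta_j|\mathbf 1\{U_j\in\mathcal J_\nu\}\mid\theta_j\big]\le C\tau\exp\big(-c\operatorname{dist}(\theta_j,\mathcal J_\nu)^2/\tau^2\big).$$

Integrating over $\theta_j$ and using $|\mathcal J_\nu|\ge\tau/4$ gives $d_\nu\le C\tau$ for every $\nu$. The other claims now follow from (3). ∎

The first claim of Lemma 6 proves Theorem 1.

### 5.2. Step 2 Works

**Proof of Theorem 2.** Write $\bar g=\bar g_{\mathcal S}$ and $\lambda=1/(kh^2)$. The definition of $h$ gives

$$\lambda\le c_0\Lambda,\qquad\lambda\varepsilon^2\le2c_0 .\tag{4}$$

Let $\Omega'$ be the intersection of $\Omega$ with the event $\lambda|\mathcal S|^{-1}\sum_{r\in\mathcal S}\Xi_r^2\le c_0$. By Lemma 6 and Markov's inequality,

$$\mathbb P(\Omega'^c)\le C\varepsilon^4+C\Lambda^2/s\le C\rho.$$

Condition on the columns $\mathcal C$, and suppose $\Omega'$ holds. The remaining columns are i.i.d.

*The mean kernel.* Put $\Delta_{rj}=A_{rj}-\tilde A_{rj}$. Given $\theta_j$ and $W_j$, the factors in (2) are independent. Hence the conditional mean of $\Phi_j(t)$ is $e^{\mathbf it\bar g(\theta_j)}\varrho_j(ht)$, where

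$$\varrho_j(z)=\prod_{r\in\mathcal S}\Big(1+\frac{\mathbf iz\Delta_{rj}}{h|\mathcal S|}\Big)\exp\Big(-\frac{\mathbf iz\Delta_{rj}}{h|\mathcal S|}\Big).$$

Let $\eta_j=\sum_{r\in\mathcal S}\Delta_{rj}^2/(h|\mathcal S|)^2$. For complex $y$ we have $|(1+y)e^{-y}|\le e^{|y|^2/2}$, so $|\varrho_j(z)|\le e^{\eta_j|z|^2/2}$. It follows that

$$|\varrho_j(z)-1|\le6\sqrt{\eta_j}\,e^{2\eta_j}\qquad(|z|\le2).$$

For $\eta_j>1/4$ this is immediate. Otherwise, apply Schwarz's lemma on the disc of radius $\eta_j^{-1/2}$.

By Lemma 6 and (4), $\eta_j\le Cc_0(1+e_j^2/\tau^2)$, with $C$ independent of $c_0$. For small $c_0$, Lemma 5 then gives $\mathbb E[\sqrt{\eta_j}e^{2\eta_j}\mid\theta_j]\le C\sqrt{c_0}$.

Cauchy's estimates bound the first three derivatives of $\varrho_j$ on $[-1,1]$ by $C\sqrt{\eta_j}e^{2\eta_j}$. Integrating by parts three times, we find that $w(x,\theta)=\mathbb E[K_j(x)\mid\theta_j=\theta]$ satisfies

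$$\Big|w(x,\theta)-\frac1hK\Big(\frac{x-\bar g(\theta)}h\Big)\Big|\le\frac{C\sqrt{c_0}}h\Big(1+\frac{|x-\bar g(\theta)|}h\Big)^{-3}.\tag{5}$$

The Fourier transform of $w(\cdot,\theta)$ is supported on $[-1/h,1/h]$ and equals one at zero. Poisson summation therefore gives $h\sum_{x\in h\mathbb Z}w(x,\theta)=1$.

*Bias.* The means of $\hat u$ and $\hat v$ are

$$u(x)=\int w(x,\theta)\,d\theta,\qquad v(x)=\int g_i(\theta)w(x,\theta)\,d\theta.$$

Let $G$ be the distribution function of $\bar g(\theta)$, and let $\mathcal J=[\bar g(0),\bar g(1)]$. The density of $G$ lies in $[1/L,1/l]$ on $\mathcal J$, and $|\theta-G(x)|\le|\bar g(\theta)-x|/l$. For small $c_0$, (5) yields

$$u\ge2c_1\text{ on }\mathcal J,\qquad h\sum_{x\in h\mathbb Z\setminus\mathcal J}|u(x)|\le Ch,\qquad|v(x)-g_i(G(x))u(x)|\le Ch .\tag{6}$$

By (5) and the summation identity, $h\sum_{x'\in h\mathbb Z,\,x'\le x}w(x',\theta)$ differs from $\mathbf 1\{\bar g(\theta)\le x\}$ by at most $C(1+|x-\bar g(\theta)|/h)^{-2}$. Integrate over $\theta$, and use (6) to discard points outside the grid. With sums over the grid from now on,

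$$\Big|h\sum_{x'\le x}u(x')-G(x)\Big|\le Ch .\tag{7}$$

*Variance.* For $|t|\le1/h$, conditional independence in (2) gives

$$\mathbb E|\Phi_j(t)|^2\le\exp\Big(\frac{t^2(\sigma^2+4D^2)}{p|\mathcal S|}\Big)\le e^{C\lambda}.$$

Since $K_j$ is band-limited, Parseval's identity gives

$$h\sum_{x\in h\mathbb Z}K_j(x)^2=\frac1{2\pi}\int|\phi_K(ht)\Phi_j(t)|^2dt.$$

Also, $M_{ij}Z_{ij}$ is independent of $K_j$ given $\theta_j$. Hence $V=h\sum_x[(\hat u-u)^2+(\hat v-v)^2](x)$ satisfies $\mathbb EV\le Ce^{C\lambda}/(sh)$.

Put $y=sk^{-3/2}$. For small $c_0$ we have $e^{C\lambda}\le(e+y)^{1/2}$, whereas $sh^3\ge\max\{1,y/\log^{3/2}(e+y)\}$. Therefore $\mathbb EV\le Ch^2$.

*Reconstruction.* Let $q(x)=h\hat u(x)$ at kept points, and $q(x)=0$ elsewhere. By (6), $|q-hu|\le2h|\hat u-u|$ on $\mathcal J$. Off $\mathcal J$, we have $|q-hu|\le h|\hat u-u|+h|u|$. The grid has $O(1/h)$ points, so (6), (7) and Cauchy–Schwarz give

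$$\Gamma:=\max_x\Big|\sum_{x'\le x}q(x')-G(x)\Big|\le C(h+\sqrt V).$$

Suppose $\Gamma\le1/2$. The total mass of $q$ is within $\Gamma$ of one. Thus the interval assigned to $x$ has length at most $2q(x)$, and it lies within $C(\Gamma+h)$ of $G(x)$. Using $\hat u\ge c_1$ at kept points, and then (6),

$$\|\hat g_i-g_i\|^2\le C(\Gamma+h)^2+Ch\sum_{x\text{ kept}}\big(\hat v(x)-g_i(G(x))\hat u(x)\big)^2\le C(h^2+V).$$

If $\Gamma>1/2$, the last bound holds because the loss is at most $4D^2$. Taking expectations completes the proof. ∎

### 5.3. Step 3 Works

**Lemma 7.** *For regular noise, $\mathbb EH^2(\hat f,f)\le C\varepsilon^{2.1}$.*

**Proof.** Let $n_*$ be the number of entries used. It is binomial with mean at least $cmnp\ge cks\ge c\varepsilon^{-5}$. The event $n_*=0$ contributes $O(\varepsilon^5)$.

Condition on everything except the noise in these entries. This fixes their pilot errors $\Delta_{ij}=A_{ij}-\tilde A_{ij}$. Put $f_\delta=\frac12[f(\cdot-\delta)+f(\cdot+\delta)]$, and let $\bar f$ be the average of the $f_{\Delta_{ij}}$. By symmetry of $f$, the conditional mean of $\hat f$ is $\mathsf P\bar f$, where $\mathsf P$ averages over histogram bins.

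A bin of expected mass $\pi$ has variance at most $\pi/n_*$. It therefore contributes at most $\min\{1/n_*,2\pi\}$ to the conditional mean of $H^2(\hat f,\mathsf P\bar f)$. There are $O(\varepsilon^{-2.1})$ bins meeting $[-1/\varepsilon,1/\varepsilon]$, and the others have total mass $O(\varepsilon^3)$. So $\mathbb EH^2(\hat f,\mathsf P\bar f)\le C\varepsilon^{2.9}$.

By data processing, convexity and Lemma 11, $H^2(\mathsf P\bar f,\mathsf Pf)$ is at most $C$ times the average of $|\Delta_{ij}|^{2.1}$. The mask on these entries is independent of their pilot errors, so Lemma 6 bounds the expectation by $C\varepsilon^{2.1}$.

Finally, on each bin $\sqrt{\mathsf Pf}$ equals a value of $\sqrt f$. Cauchy–Schwarz gives $H^2(\mathsf Pf,f)\le\varepsilon^{2.2}I/4$. The triangle inequality for $H$ finishes the proof. ∎

### 5.4. Step 4 Works

#### 5.4.1. Matching the Bayes oracle

**Proposition 8.** *For regular noise and $k\le s^{2/3}$, every $\mathbf g$ satisfies*

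$$MSE(\hat\varphi)\le B(\mathbf g,f)+C\omega_1^{1/4}/k.$$

**Proof.** Fix $i,j$, let $X$ be the data in column $j$, and write $\Pi=\Pi_{ij}$. Condition on the other columns and on the algorithm's auxiliary randomness. Let $P$ and $\hat P$ be the laws of $(\theta_j,X)$ under $(\mathbf g,f)$ and $(\hat{\mathbf g},\hat f)$. By Lemma 11,

$$H^2(P,\hat P)\le2kH^2(f,\hat f)+\frac{Ip}2\sum_r\|\hat g_r-g_r\|^2 .$$

Here $\varepsilon^2\le2/k$. Theorem 2 and Lemma 7 thus give $\mathbb E\,\mathrm{TV}(P,\hat P)\le C\omega_1^{1/2}$.

The excess risk at $(i,j)$ is $\mathbb E(\mathbb E_P[g_i\mid X]-\hat A_{ij})^2$, where functions are evaluated at $\theta_j$. Decompose the difference as

$$\mathbb E_P[g_i-\Pi g_i\mid X]+\mathbb E_P[\Pi g_i-\Pi\hat g_i\mid X]+\big(\mathbb E_P[\Pi\hat g_i\mid X]-\mathbb E_{\hat P}[\Pi\hat g_i\mid X]\big).$$

By Jensen's inequality and Lemma 6, the first term has second moment at most

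$$\frac{\mathbb E(A_{ij}-\tilde A_{ij})^4}{\tau^2\omega_1^{-1/4}}\le C\tau^2\omega_1^{1/4}.$$

Since $\Pi$ is a contraction, the second has second moment at most $C\rho\le C\tau^2\omega_1$.

The third is at most $2\tau\omega_1^{-1/8}\,\mathrm{TV}(P(\cdot\mid X),\hat P(\cdot\mid X))$ in absolute value. For any versions of these conditional laws, the triangle inequality gives

$$\mathbb E_P\mathrm{TV}\big(P(\cdot\mid X),\hat P(\cdot\mid X)\big)\le2\,\mathrm{TV}(P,\hat P).$$

So the third term has second moment at most $C\tau^2\omega_1^{-1/4}\omega_1^{1/2}$. Since $\omega_1\le3$, the claim follows. ∎

#### 5.4.2. Matching the minimax oracle

**Proposition 9.** *In the regime of Theorem 3(b), $\sup_{\mathbf g}MSE(\hat\varphi)\le(\kappa+o(1))(b/(Is))^{2/3}$.*

**Proof.** Fix a row $i$. Call a quantity *negligible* if it is $O(T^C\omega_2^c)$. Such a quantity tends to zero even after multiplication by a power of $T$. Note that $\varepsilon\asymp s^{-1/3}\le\omega_2$.

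*The score.* By Lemma 7, the event $E=\{H(\hat f,f)\le\varepsilon^{0.01}\}$ fails with probability $O(\varepsilon^{2.08})=o(s^{-2/3})$. We may therefore work on $E$.

Put $\alpha=\int\psi'f$, $\beta=\int\psi^2f$ and $\psi_f=-f'/f$. Then $\hat\alpha-\alpha$ and $\hat\beta-\beta$ are negligible, as is the error in the criterion for every candidate spline. Integration by parts gives

$$\int(2\psi'-\psi^2)f=I-\|\psi-\psi_f\|_{L^2(f)}^2 .$$

The splines are dense among the odd functions in $L^2(f)$. Hence $\psi\to\psi_f$ and $\alpha,\beta\to I$, uniformly on $E$. Consequently

$$b^2h^2=(1+o(1))(b/(Is))^{2/3},\qquad pq=sh/T\asymp s^{2/3}/T,\tag{8}$$

and $h/h_0-1$ is negligible.

*The ranks.* Let $\zeta_j=A_{ij}-g_i(t_j)$. Lemma 5 and the DKW inequality give

$$\mathbb E\zeta_j^4\le C(1/k+1/n)^2\le C\omega_2^2s^{-4/3}.$$

Write $\langle\cdot\rangle$ for the expectation, on $E$, of the average over blocks. For a block, let $\bar\zeta^{\,4}$ be the mean of $(\zeta_j/h)^4$ over the block and its anchor. Then $\langle\bar\zeta^{\,4}\rangle\le C\omega_2^2$.

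*The anchor.* Condition on all column features, all other rows and the auxiliary randomness. This fixes $\psi$, the blocks and the $\zeta_j$. For a block, define the $1/h$-Lipschitz function

$$v(t)=\frac{g_i(t)-z_0-a(t-t_0)}{bh}.$$

Let $\bar v_c$ be the mean of $v(t_j)$ over cell $c$. Put $X=|v(t_0)|$ and $\ell=T^{-2}\|\delta_T(Y)-\bar v\|^2$.

The conditional bias of $z_0$ for $g_i(t_0)$ is at most $Lh$ plus the anchor mean of $|\zeta_j|$. Its centered fourth moment is at most $C(sh)^{-2}\le Ch^4$. Thus $\langle X^4\rangle\le C$. Since $\ell\le(3T+X)^2$, we get $\langle\ell\,\mathbf 1\{X>T\}\rangle\le C/T^2$.

*Gaussian approximation.* Condition also on $z_0$, and suppose $X\le T$. Then $|v|\le2T$ on the block. The argument of $\psi$ in $Y_c$ is $N_{ij}+d_j$, where $d_j=bh\,v(t_j)+\zeta_j$.

Write $Y_c=Y_c^\circ+Y_c'$, where $Y_c^\circ$ is the same sum with $d_j=0$. Symmetry gives $\mathbb E\psi(N)=0$, and

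$$|\mathbb E\psi(N+d)-\alpha d|\le Td^2,\qquad|\psi(N+d)-\psi(N)|\le T|d| .$$

Together with (8), these bound the bias and the standard deviation of $Y_c'$:

$$\mathbb E|Y_c'-\bar v_c|\le CT^C(\omega_2^c+\bar\zeta+\bar\zeta^{\,2}).$$

The $Y_c^\circ$ are independent, with variance $T(\beta/\hat\beta)(h_0/h)^3$. This differs negligibly from $T$. Each $Y_c^\circ$ is a sum of independent centered terms bounded by $CT^2s^{-1/3}$. By the $L^1$ Berry–Esseen bound (Appendix D), we can couple $Y$ with $\bar v+\sqrt T\xi$ so that

$$\big\langle\|Y-\bar v-\sqrt T\xi\|\,\mathbf 1\{X\le T\}\big\rangle\ \text{ is negligible}.$$

The Jacobian of $\delta_T$ is the posterior covariance divided by $T$, so its norm is $O(T^3)$. Replacing $Y$ by $\bar v+\sqrt T\xi$ therefore changes the mean of $\ell$ negligibly.

Now round $\bar v$ down to the lattice $T^{-4}\mathbb Z$. The result lies in $\mathcal V_T$, at distance at most $T^{-3}$ from $\bar v$. The Gaussian law changes by at most $T^{-7/2}$ in total variation, and the loss is $O(T^2)$. Hence $\langle\ell\rangle\le\kappa_T+o(1)$.

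Finally, for $j$ in cell $c$,

$$|\hat A_{ij}-A_{ij}|\le bh|\delta_T(Y)_c-\bar v_c|+bh/T+|\zeta_j|.$$

The blocks contain at most $n(1+hT)$ columns, counted with multiplicity. Minkowski's inequality and (8) finish the proof. ∎

#### 5.4.3. Completing the proof

In regime (a), $\omega_1\to0$. Proposition 8 and Theorem 4(a) give $MSE(\hat\varphi)\sim B(\mathbf g,f)$ uniformly in $\mathbf g$. Also,

$$\sup_{\mathbf g}B(\mathbf g,f)\le R(f)\le\sup_{\mathbf g}MSE(\hat\varphi).$$

Proposition 10 in Appendix C supplies the two constants. Part (b) follows from Proposition 9 and Theorem 4(c), and $\kappa>0$ follows from Theorem 4(b). ∎

## 6. Discussion

First, the noise enters the leading term only through its Fisher information. The decay of its characteristic function plays no role, and no knowledge of $\beta$ is needed.

Second, when $mp\asymp(np)^{2/3}$ we determine the risk only up to constant factors. The error in the column locations is then comparable to the smoothing bandwidth, and neither reduction to an oracle applies. The exact constant in this window remains open.

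Third, $\chi$ and $\kappa$ are given by variational formulas, and we have no closed form for them. The parameter $T$ grows very slowly, so Theorem 3(b) is an asymptotic statement rather than a practical prescription. We also use both slope bounds of the Shah–Song model, whereas Pilliat et al. (2024) need only monotonicity.

## Appendix A. Related Works

Flammarion et al. (2019) studied fully observed matrices that are monotone up to a permutation. In our notation, their least squares estimator has risk $O((\log n/n)^{2/3}+\log n/\min(m,n))$, but no efficient algorithm for it is given. Pilliat et al. (2024, Corollary 2.4) attain the bound in Table 1 under Poissonized sampling and sub-Gaussian noise. Neither work addresses leading constants.

Sorting by averages and then smoothing, as in Step 1, is classical. It appears in item response theory (Ramsay, 1991; Douglas, 1997) and in graphon estimation (Chan and Airoldi, 2014). Shah and Song also rank columns by their averages.

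The ratio in Step 2 follows errors-in-variables regression (Fan and Truong, 1993), which Guo and Sinharay (2011) applied to item response curves. Logarithmic gains over a small noise level are known in other deconvolution problems. Durot and Mukherjee (2024) treat a known noise distribution. Vinayak et al. (2019) treat binomial mixtures, and their rates have the same shape as the second term of $\rho$. Expanding around a pilot is in the spirit of local moment matching (Han et al., 2018). The product (2) serves to handle unequal unknown rows, missing entries and unknown noise together.

Step 4 uses the empirical Bayes principle of Robbins (1956). Jiang and Zhang (2009) control its regret through Hellinger distance in the normal means problem. Adaptation to an unknown noise density goes back to Stone (1975) and Bickel (1982), and our criterion for the score is due to Cox (1985). Finding exact constants through Gaussian Bayes problems follows Pinsker (1980) and Donoho and Johnstone (1998).

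## Appendix B. Lower Bounds: Proof of Theorem 4

**Part (a).** The first inequality was noted in Section 2.2. Take $\delta=c\tau\le1/2$. By Lemma 11, the laws of a column at $\theta$ and $\theta+\delta$ satisfy $H^2\le kIL^2\delta^2/4\le1/4$. The two values of $g_i$ differ by at least $l\delta$. The two conditional risks of any estimator therefore sum to at least $l^2\delta^2/4$. Integrate over $\theta\in[0,1-\delta]$.

**Part (b).** Let $h=1/\lceil s^{1/3}\rceil$. On each interval of the grid $h\mathbb Z$, set

$$g_i(\theta)=a\theta\pm c'\operatorname{dist}(\theta,h\mathbb Z),$$

with independent random signs and $0<c'\le b$. These functions belong to $\mathcal G$.

For one interval, let $S$ be the sum of $c'^2\operatorname{dist}(\theta_j,h\mathbb Z)^2$ over the features in it. Given the features, changing one sign on this interval moves the data law by $H^2\le IpS$. The Bayes risk for the corresponding entries is thus at least $cS(1-\sqrt{IpS})$.

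We have $\mathbb ES=c'^2nh^3/12$. Since $nh\ge1/2$, also $\mathbb ES^{3/2}\le C(\mathbb ES)^{3/2}$. For small $c'$, the expected Bayes risk is at least $cnh^3$. Summing over intervals and rows gives $R(f)\ge ch^2$.

**Part (c).** Fix $T$, put $\eta=T^{-1/2}$, and draw $v$ from a least favorable prior on $\mathcal V_T$.

*Fixing the endpoints.* Let $S=(v_1,v_{T^2})$, whose entropy is at most $C\log T$. Let $\mathsf I(t)$ and $\mathsf m(t)$ be the mutual information and the minimum mean squared error for $v$ given $\sqrt t\,v+\xi$. Let $\mathsf m(t\mid S)$ be the error when $S$ is also given.

We have $\mathsf I'=\mathsf m/2$, and the same identity holds conditionally on $S$. Both error functions are nonincreasing. Conditioning on $S$ lowers $\mathsf I$ by an amount between zero and the entropy of $S$. Therefore

$$\frac\eta{2T}\,\mathsf m\Big(\frac1T\Big)\le\mathsf I\Big(\frac1T\Big)-\mathsf I\Big(\frac{1-\eta}T\Big)\le C\log T+\frac\eta{2T}\,\mathsf m\Big(\frac{1-\eta}T\,\Big|\,S\Big).$$

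Since $\mathsf m(1/T)=T^2\kappa_T$, some value of $S$ gives a conditional prior $\pi$ whose normalized Bayes risk at $t=(1-\eta)/T$ is at least

$$\kappa_T'=\big(\kappa_T-CT^{-1/2}\log T\big)_+.$$

*Passing to functions.* Let $w_v$ interpolate $v$ linearly at nodes spaced $1/T$ apart in $[0,T-1/T]$. Let $r_T$ be the Bayes risk under $\pi$ for estimating $w_v$ in squared $L^2$ loss from $\sqrt{1-\eta}\,w_v$ plus white noise.

The linear map $v\mapsto\sqrt T\,w_v$ is a contraction into $L^2$. This observation can therefore be simulated from $\sqrt{(1-\eta)/T}\,v+\xi$. The average of $w_v$ between nodes $c$ and $c+1$ is within $1/T$ of $v_c$, and the last coordinate is known. Averaging an estimate of $w_v$ between nodes thus shows

$$\sqrt{r_T/T}\ge\sqrt{\kappa_T'}-1/T.$$

*A prior on rows.* Define $h$ by $Isb^2h^3=1-\eta$. Concatenate independent copies of $w_v$, reversing every second copy. The endpoints agree, so the result $w$ is 1-Lipschitz and bounded by $2T$. Set

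$$g_i(\theta)=a\theta+bh\,w(\theta/h),$$

independently for each row. For large $s$, these functions lie in $\mathcal G$.

Given the features, the posterior factorizes over rows and copies. Since $nh\to\infty$, the features in one copy satisfy

$$\frac1{nh}\sum_jw_v(\theta_j/h)\,w_{v'}(\theta_j/h)\to\int w_vw_{v'}$$

in probability, after translating the copy to the origin. Apply Lemma 12 with shifts $bh\,w_v(\theta_j/h)$. Each complete copy contributes at least $b^2h^3(r_T-o(1))$ to the mean squared error of its row. There are at least $(1-o(1))/(hT)$ complete copies, so

$$\liminf\frac{R(f)}{(b/(Is))^{2/3}}\ge(1-\eta)^{2/3}\,\frac{r_T}T .$$

Take the upper limit as $T\to\infty$. ∎

## Appendix C. The Value of the Oracle Risk

**Proposition 10.** *For regular noise, as $k\to\infty$, we have $Ik\sup_{\mathbf g}B(\mathbf g,f)\to\chi(L/l)$. For a fixed latent function, $Ik\,\mathbb EB(\mathbf g,f)\to1$.*

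**Proof.** Put $\gamma=\sqrt{pI}\,\mathbf g$, a curve in $\mathbb R^m$. Then $IkB(\mathbf g,f)$ is the Bayes risk for estimating $\gamma(\theta)$ from one column. We first show

$$\sup_{\mathbf g}\big|IkB(\mathbf g,f)-\operatorname{mmse}(\gamma)\big|\to0 .\tag{9}$$

*Localization.* Consider either the column experiment or the Gaussian experiment. Inverting the average row function gives an estimate of $\theta$ whose error has fourth moment $O(\tau^4)$. Hence an independent posterior draw $\theta'$ satisfies $\mathbb E(\theta-\theta')^4\le C\tau^4$. The Bayes risk equals $\frac12\mathbb E\|\gamma(\theta)-\gamma(\theta')\|^2$, and $\gamma$ is $C/\tau$-Lipschitz.

Fix a large integer $J$, and divide $[0,1]$ into equal cells of length between $J\tau$ and $2J\tau$. Pairs $\theta,\theta'$ in a common cell contribute at most the Bayes risk with the cell revealed.

If the cells differ, then either $\theta$ is within $\sqrt J\tau$ of a boundary or $|\theta-\theta'|>\sqrt J\tau$. This has probability $O(J^{-1/2})$. By Cauchy–Schwarz, revealing the cell lowers the Bayes risk by $O(J^{-1/4})$.

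*Comparison on a cell.* Replace the uniform prior by the uniform prior on $J^4$ equally spaced points. This moves $\gamma(\theta)$ by $O(J^{-3})$, and moves the data law by $O(J^{-3})$ in total variation. The loss is $O(J^2)$, so the Bayes risk changes by $O(1/J)$.

Take any sequence of curves and cells. Along a subsequence, the Gram matrices of the $J^4$ points, centered at the first point, converge. The coordinates of $\mathbf g$ vary by $O(J\tau)\to0$ on a cell. By Lemma 12, the two Bayes risks have the same limit. Their difference thus tends to zero uniformly. Letting $J\to\infty$ proves (9).

*The supremum.* After rescaling time, $\gamma$ is admissible in the definition of $\chi(L/l)$. This gives the upper bound.

Conversely, take an admissible curve $\gamma^0:[0,S]\to\mathbb R^d$ with $\gamma^0(0)=0$. Extend it by $\gamma^0(t+S)=\gamma^0(t)+\gamma^0(S)$. Put $\vartheta=l\sqrt{pI\lfloor m/d\rfloor}$, which tends to infinity. Use each coordinate of $(l/\vartheta)\gamma^0(\vartheta\theta)$ for $\lfloor m/d\rfloor$ rows, and use $l\theta$ for the remaining rows. All these rows lie in $\mathcal G$.

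On each period, $\gamma$ is within $o(1)$ of an isometric copy of $\gamma^0$. Revealing the period gives $\operatorname{mmse}(\gamma)\ge\operatorname{mmse}(\gamma^0)-o(1)$.

*A fixed latent function.* Fix $J$, and let the superscript "lin" denote linear interpolation between cell endpoints. Then

$$\mathbb E\int\|\gamma-\gamma^{\rm lin}\|^2d\theta=I\iint\frac{(g-g^{\rm lin})^2}{\tau^2}\,d\theta\,d\mathbb P(x)\to0 .$$

Indeed, the last integrand is $O(J^2)$, and it tends to zero wherever $g(x,\cdot)$ is differentiable. This holds almost everywhere.

Replacing $\gamma$ by $\gamma^{\rm lin}$ changes the Gaussian Bayes risk with the cell revealed by at most $CJ^2\int\|\gamma-\gamma^{\rm lin}\|\,d\theta$. On each cell, $\gamma^{\rm lin}(\theta)$ is uniform on a segment of length at least $l\sqrt I\,J$. Its posterior is a unit-variance Gaussian truncated to that segment, so its Bayes risk tends to one as $J\to\infty$. Localization and (9) complete the proof. ∎

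## Appendix D. Auxiliary Lemmas and Known Facts

We use three published results.

- **DKW inequality** (Massart, 1990). For an empirical distribution function based on $n$ i.i.d. samples, $\mathbb P(\|\hat F-F\|_\infty>x)\le2e^{-2nx^2}$.
- **$L^1$ Berry–Esseen bound** (Chen et al., 2011, Chapter 4). A sum $X$ of independent centered variables $X_j$ can be coupled with a centered Gaussian of the same variance, at expected distance at most $C\sum_j\mathbb E|X_j|^3/\operatorname{Var}X$.
- **Information identity** (Guo et al., 2005). For a bounded random vector $v$, the mutual information between $v$ and $\sqrt t\,v+\xi$ has derivative $\frac12\mathbb E\|v-\mathbb E[v\mid\sqrt t\,v+\xi]\|^2$.

**Lemma 11.** *A regular density has $I<\infty$. For every $\delta$,*

$$H^2(f,f(\cdot-\delta))\le I\delta^2/4,\qquad H^2(f,f_\delta)\le C|\delta|^{2.1},$$

*where $f_\delta=\frac12[f(\cdot-\delta)+f(\cdot+\delta)]$.*

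**Proof.** Let $q(x)=\mathbb P(|N-x|\le1)$. Taylor's formula and the equivalence of norms on quadratic polynomials give

$$f(x)+|f''(x)|\le C(t^{-3}q(x)+t)\qquad(0<t\le1).$$

Optimizing over $t$ bounds the left side by $Cq(x)^{1/4}$. So $\mu(x)=\sup_{|y-x|\le1}(f+|f''|)(y)$ is bounded and integrable.

Nonnegativity of $f$ gives $|f'(x)|\le f(x)/t+t\mu(x)/2$ for $0<t\le1$. Taking $t=\sqrt{f(x)/\mu(x)}$ yields $f'^2/f\le3\mu$ where $f>0$. Hence $I<\infty$ and $\sqrt f$ is Lipschitz, with $\int((\sqrt f)')^2=I/4$. The first inequality follows.

For the second, assume $0<\delta\le1$. The region $|x|>\delta^{-0.1}$ contributes $O(\delta^3)$, by the sub-Gaussian tails. Elsewhere, use

$$|f_\delta-f|\le\delta^2|f''|/2+C\delta^3,\qquad(\sqrt{f_\delta}-\sqrt f)^2\le\min\{|f_\delta-f|,\ (f_\delta-f)^2/f\}.$$

The integrand is $O(\delta^3)$ where $f\ge\delta$, and $O(\delta^{2.2})$ where $|f''|\le\delta^{0.2}$. These regions contribute $O(\delta^{2.1})$.

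On the remaining set the integrand is $O(\delta^2)$. Cover $|x|\le\delta^{-0.1}$ by $O(\delta^{-0.3})$ intervals of length $c\delta^{0.2}$. If an interval meets the remaining set, then $|f''|\ge\delta^{0.2}/2$ throughout it. Strong convexity or concavity shows that $\{0\le f\le\delta\}$ has measure $O(\delta^{0.4})$ in that interval. The remaining set thus has measure $O(\delta^{0.1})$. ∎

The last lemma is a form of local asymptotic normality; see Hájek and Šidák (1967).

**Lemma 12.** *Let the noise be regular, and let $v$ have a prior $\pi$ on a fixed finite set. Consider a sequence of experiments in which each value $d_j(v)+N_j$ is observed independently with probability $p$. Suppose that*

$$\max_{j,v}|d_j(v)|\to0,\qquad Ip\sum_jd_j(v)d_j(v')\to\langle z_v,z_{v'}\rangle$$

*for some vectors $z_v$. Let $y_v$ be target vectors whose pairwise distances converge. Then the Bayes risk for $y_v$ under squared loss converges to the Bayes risk for the limiting targets given $z_v+\xi$.*

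**Proof.** Work under the reference law $d=0$, and put $U_j=2(\sqrt{f(N_j-d_j)/f(N_j)}-1)$. Since $(\sqrt f)'\in L^2$,

$$U_j=d_j\psi_f(N_j)+o_{L^2}(d_j),\qquad\mathbb EU_j=-(1+o(1))Id_j^2/4 .$$

Also, $I\sum_jM_jd_j(v)d_j(v')\to\langle z_v,z_{v'}\rangle$ in probability, because its variance tends to zero. Expanding $2\log(1+U_j/2)$ shows that the likelihood ratios satisfy

$$\log\mathcal L_v=\sum_jM_jd_j(v)\psi_f(N_j)-\tfrac12\|z_v\|^2+o_{\mathbb P}(1).$$

By Lindeberg's theorem, $(\mathcal L_v)_v$ converges in law to the likelihood ratios of the Gaussian experiment. The limits have mean one. Hence the $\mathcal L_v$ are uniformly integrable, and the singular parts have vanishing mass.

Up to $o(1)$, the Bayes risk is the reference expectation of

$$\frac{\sum_{v,v'}\pi_v\pi_{v'}\mathcal L_v\mathcal L_{v'}\|y_v-y_{v'}\|^2}{2\sum_v\pi_v\mathcal L_v}.$$

This is continuous in the likelihood ratios and the distances, with at most linear growth in the ratios. Its expectation therefore converges. ∎
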